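# Survival of a Chain Fountain under White-Noise Pickup: Tension-Limited Control, Lifetime Bounds and a (log t)² Growth Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain can be pulled but not pushed. We study what this costs a controller in the three-state model of a vertical chain fountain whose pickup is disturbed by Itô white noise of intensity $\sigma$. We allow every nonanticipating force that keeps the mean pickup tension nonnegative. The fountain survives while its height and both leg speeds remain positive. The outcome depends on the coefficient $\beta$ of the floor's pull on the arriving chain. If $\beta=0$, every such controller fails almost surely, even with unlimited force. If $\beta>0$, permanent survival is possible but never certain, and it requires the time-averaged height to grow at least as fast as a constant times $g\sigma^4\beta^{-2}(\log t)^2$. A speed feedback attains this rate up to an absolute factor. For a force-limited actuator, steady initial states and noise below a fixed level, we also bound the best mean lifetime above and below, with exponents that agree up to factors depending only on the pickup coefficient.

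## 1 Introduction

A chain running out of a raised pot forms an arch that fluctuates as the links leave the pile. A force applied at pickup can oppose these fluctuations, but its authority is one-sided. It can brake as hard as the actuator permits, whereas it can assist only until the chain goes slack. We ask how long any controller can keep the fountain running under this restriction.

Our starting point is Tomov's controlled version [1] of Biggins's transient equations [2]. For bounded pickup uncertainty, Tomov gives sufficient conditions for admissible tracking over all time. For white noise, he constructs a local solution under his tracking feedback. He then proves that a state placed exactly on the crown-speed boundary crosses it immediately [1, Theorem 9.3]. Interior starting states, exit probabilities and singular feedback are left untreated, so a better controller might conceivably restore the all-time guarantee. We show that none does, and we determine the order of what can be achieved instead.

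### Mechanical and stochastic-control background

Two boundary forces enter the model. The push of the pot, with coefficient $\alpha$, creates the fountain. The pull of the floor, with coefficient $\beta$, was observed in falling-chain experiments [3, 4] and only modifies the steady height. Biggins identifies the noise of the fountain as poorly understood [2]. Flekkøy, Moura and Måløy include fluctuations in a theory of the uncontrolled motion [5].

Exponentially long exit times from a stable equilibrium are classical [6], as is their optimization by feedback [7, 8]. That theory usually fixes a region and lets the noise vanish. Here the region is unbounded, the coefficients are singular at zero height, and the diffusion degenerates at zero pickup speed. Moreover, the survival question is posed at fixed noise.

Reciprocal barrier functions give almost-sure safety if the input may diverge at the boundary [9, 10]. Appendix A shows that this works for the fountain once the tension restriction is removed. In the opposite direction, Cetinkaya and Kishida give instabilizability conditions for linear stochastic systems with constrained inputs [11].

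We use several established ideas. Comparing controlled diffusions by their ratio of drift to variance follows Pestien and Sudderth [12]. Supermartingale exit estimates are developed in [13], and the correction of a conserved quantity into a strict Lyapunov function in [14]. Logarithmic schedules also mark the threshold for escape in simulated annealing [15]. The work specific to the fountain lies in finding a coordinate whose drift is controlled on the whole physical domain, and a feedback that matches it uniformly as $\beta\downarrow0$.

### 1.1 Why should the floor decide the outcome?

The following picture is only a guide. In a tall, nearly steady fountain, the crown speed $s$ is of order $\sqrt{gh}$. Releasing all pickup tension gives $s$ a drift of order $g(\beta+gH/s^2)$, against a variance rate of order $g^2\sigma^2$. For $\beta=0$, this drift is too weak to make $s$ transient. For $\beta>0$, it makes a collapse from height $h$ exponentially unlikely in $\beta\sqrt{h/g}/\sigma^2$. Such risks become summable over time when $h$ grows like $(\log t)^2$.

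A controller need not keep the fountain nearly steady, however. It may excite large oscillations, or almost stop the pickup to silence the noise. The proof must cover these strategies too.

### Contributions and their scope

All the main results concern inputs with nonnegative mean pickup tension. Theorem 5.1 proves almost-sure failure for $\beta=0$, with a tail bound independent of the controller. For $\beta>0$, Theorem 5.2 gives lower bounds on the failure probability and on the growth of height and force. Theorem 5.3 attains both growth rates, and the failure exponent of tall steady fountains, up to constants.

Theorem 6.1 adds a force limit $|u|\le U$. The mean lifetime is then finite from every initial state. For steady starts and $\sigma^2\le\sqrt{H/g}$, its best value, in units of $\sqrt{H/g}$, lies between $c_\alpha e^{c_\alpha\Lambda}$ and $C_\alpha e^{C_\alpha\Lambda}$, where
$$
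\Lambda=\frac{\sqrt{gH}+\beta\sqrt U}{g\sigma^2}+\log\Big(1+\frac U{gH}\Big).
$$

## 2 Model, tensile inputs, and lifetime

Let $H>0$ be the drop to the floor, $h$ the apex height, and $v,w$ the rising and falling speeds. Put
$$
x=(h,v,w),\qquad L=H+h,\qquad s=\frac{v+w}2,\qquad q=\frac{v-w}2 .
$$
The physical domain is $\mathcal D_+=(0,\infty)^3$. Forces are divided by the linear density, and $u>0$ denotes braking. The model of [1, Section 9] is
$$
\begin{aligned}
dh&=q\,dt,\\
h\,dv&=(s^2-gh-\tau)\,dt+\sigma v^2\,dW,\qquad \tau=(1-\alpha)v^2+u,\\
dw&=\Big(g-\frac{s^2-\beta w^2}{L}\Big)dt .
\end{aligned}\tag{2.1}
$$

**Assumption 2.1.** As in [1], $\alpha>0$, $\beta\ge0$, $\alpha+\beta<1/2$, and the supply of chain is unlimited. We take $\sigma>0$.

The accumulated pickup tension is $\int\tau\,dt-\sigma\int v^2\,dW$. Its martingale part prevents it from being monotone. We therefore impose the tension condition of [1] on its drift $\tau$, which we call the mean pickup tension.

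**Definition 2.2.** A *run* consists of a progressively measurable input $u$, a stopping time $\zeta\le\infty$, and a continuous adapted solution of (2.1) on $[0,\zeta)$ with deterministic $x_0\in\mathcal D_+$. We require bounded stopping times $\zeta_k\uparrow\zeta$ such that, on each $[0,\zeta_k]$, the input is integrable and the state stays in a fixed compact subset of $\mathcal D_+$. The run is *tensile* if $\tau\ge0$ on $[0,\zeta)$. It *survives* on the event $\{\zeta=\infty\}$.

Any filtration satisfying the usual conditions, for which $W$ is a Brownian motion, is allowed. The lifetime $\zeta$ may be the exit time from $\mathcal D_+$ or the first violation of a further constraint. Upper bounds on $\zeta$ therefore remain valid when a crown margin or tracking tolerance is imposed.

From now on we choose units with $g=H=1$. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Define
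$$
\theta(h)=\frac{1+\beta h}{L},\qquad\text{so that}\qquad \max\{\beta,1/L\}\le\theta\le\min\{1,\beta+1/L\}.
$$
The steady state at height $r$ is $(r,v_r,v_r)$, where [1, Proposition 3.2]
$$
v_r^2=\frac{1+r}{1-\beta},\qquad \tau_r=\theta(r)v_r^2,\qquad u_r=1-(1-\alpha-\beta)v_r^2.\tag{2.2}
$$
Thus $\theta$ measures the tension that a controller has available to release.

## 3 A drift bound for every tensile input

Write $\hat v=v/\sqrt L$, and similarly $\hat w,\hat s,\hat q$. Set
$$
N=s+\sqrt L,\qquad \gamma=3\beta,\qquad p=\frac1{1+2\gamma}\in(\tfrac14,1].
$$
We use the positive coordinate
$$
Z=s\,h\,L^{\gamma-1}+\tfrac1{50}\,\theta L^{\gamma+1/2}e^{-\hat w}\tag{3.1}
$$
and the continuous nonincreasing function
$$
\omega(z)=(z\vee1)^{-1-p}+\beta\,(z\vee1)^{p-1}.
$$

**Proposition 3.1 (Drift against variance).** *Along every run,*
$$
dZ=\big(b(x)-\tfrac12L^{\gamma-1}\tau\big)dt+\sigma m\,dW,\qquad m=\tfrac12L^\gamma\hat v^2,
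$$
*where, throughout $\mathcal D_+$,*
$$
b\le240\,\omega(Z)\,m^2-\frac{\theta}{240}.\tag{3.2}
$$
*Moreover, $(Z\vee1)^p\le N$.*

*Proof.* The function $Z$ is affine in the only noisy coordinate, so there is no Itô correction. Adding the two speed equations gives
$$
2h\,ds=\Big(\frac{s^2+\beta hw^2}{L}-\tau\Big)dt+\sigma v^2dW .
$$
This yields the stated input and noise terms. The contribution of $shL^{\gamma-1}$ to $b$ is
$$
b_1=\tfrac12L^{\gamma-2}\big[s^2+2sq+\beta h(w^2+6sq)\big].
$$
We have
$$
s^2+2sq=2sv-s^2\le2v^2-\tfrac12s^2,\qquad w^2+6sq=\tfrac32v^2-\tfrac12w^2\le2v^2-s^2 .
$$
Since $1+\beta h=\theta L$, it follows that
$$
b_1\le\theta L^\gamma(\hat v^2-\tfrac14\hat s^2).\tag{3.3}
$$

For any smooth positive $\phi(L)$, the height and falling-speed equations give
$$
\frac d{dt}\big(\phi e^{-\hat w}\big)=\frac{\phi e^{-\hat w}}{\sqrt L}\Big[\frac{L\phi'}{\phi}\,\hat q-1-\beta\hat w^2+\frac{\hat v^2+3\hat v\hat w}{4}\Big].\tag{3.4}
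$$
Take $\phi=\theta L^{\gamma+1/2}$. Since $-1\le L\theta'/\theta\le0$, we have $|L\phi'/\phi|\le2$. Also
$$
|\hat q|\le\hat s,\qquad 1-2\hat s\le e^{-\hat w}\le1,\qquad \frac{\hat v^2+3\hat v\hat w}4=\frac98\hat s^2-\frac{(\hat v-3\hat w)^2}{32}.
$$
Hence (3.4) is at most
$$
\theta L^\gamma\big(4\hat s+\tfrac98\hat s^2-1\big)\le\theta L^\gamma\big(10\hat s^2-\tfrac12\big).
$$

Let $n=1+\hat s$. Divide the last estimate by $50$ and add (3.3). Using $n^2\le\frac65+6\hat s^2$ and $\hat v^2\le60\hat v^4/n^2+n^2/240$, we obtain
$$
b\le\theta L^\gamma\Big(\hat v^2-\frac{\hat s^2}{20}-\frac1{100}\Big)\le\theta L^\gamma\Big(\hat v^2-\frac{n^2}{120}\Big)\le\frac{240\,\theta}{L^\gamma n^2}\,m^2-\frac\theta{240}.
$$

Finally, $X=nL^{\gamma+1/2}$ satisfies $X\ge Z\vee1$. Because $(\gamma+\frac12)p=\frac12$,
$$
X^p\le N,\qquad X^{1+p}\le L^{\gamma+1}n^2,\qquad X^{1-p}\le L^\gamma n^2 .
$$
The first inequality proves the last assertion. The other two, with $\theta\le1/L+\beta$, give $\theta/(L^\gamma n^2)\le\omega(X)\le\omega(Z)$. ∎

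Define the scale function $\Psi$ by
$$
f(z)=480\int_0^z\omega,\qquad \Psi(z)=\int_0^ze^{-f/\sigma^2}.
$$
Then $\Psi(z)\le z$, and $\Psi(\infty)<\infty$ exactly when $\beta>0$. Integration gives $\int_0^z\omega\le5+4\beta(z\vee1)^p$, so
$$
f(Z)\le2400(1+\beta N).\tag{3.5}
$$

**Corollary 3.2 (Occupation estimate).** *For every tensile run, $\Psi(Z_t)\mathbf 1_{\{t<\zeta\}}$ is a nonnegative supermartingale, and*
$$
\mathbb E\int_0^\zeta\theta\,e^{-f(Z)/\sigma^2}dt\le240Z_0.\tag{3.6}
$$
*The local martingale $M_t=\sigma\int_0^tm\Psi'(Z)\,dW$ satisfies $M_t\ge-Z_0$ for $t<\zeta$.*

*Proof.* The Itô term $\frac12\sigma^2m^2\Psi''=-240\,\omega m^2\Psi'$ cancels the positive term in (3.2). Since $\tau\ge0$, the drift of $\Psi(Z)$ is at most $-\theta\Psi'(Z)/240$. Therefore
$$
\Psi(Z_t)+\frac1{240}\int_0^t\theta\,\Psi'(Z)\le\Psi(Z_0)+M_t .
$$
This gives the bound on $M$. The other assertions follow by stopping at $\zeta_k$ and applying Fatou's lemma, conditionally for the supermartingale property. ∎

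Three further estimates relate the speeds to elapsed time, height and force. Put $a=\min\{\alpha,\frac12-\alpha\}$ and $\Pi=hv+Lw$.

**Proposition 3.3 (Transport balances).** *Along every run, for $t<\zeta$,*
$$
\int_0^t\hat v^4\ge\frac{t-10\sqrt{L_0}}{520},\tag{3.7}
$$
$$
\int_0^tN^2\le6\int_0^tL+3L_0w_0.\tag{3.8}
$$
*If $t$ and $U\ge0$ are deterministic and $u\ge-U$ before $t\wedge\zeta$, then*
$$
\mathbb E\int_0^{t\wedge\zeta}N^2\le\frac3a\Big[\Pi_0+(1+U)\,\mathbb E(t\wedge\zeta)\Big].\tag{3.9}
$$

*Proof.* Let $\Xi=\sqrt L\,(4+e^{-\hat w})$. Apply (3.4) with $\phi=\sqrt L$, and use $\hat w+e^{-\hat w}\ge1$ and $\hat we^{-\hat w}\le1$. This gives
$$
\dot\Xi\le-1+2\hat v+\tfrac14\hat v^2\le-\tfrac12+260\,\hat v^4 .
$$
The second inequality follows by treating $\hat v\le1/5$ and $\hat v\ge1/5$ separately. Since $0<\Xi\le5\sqrt L$, integration proves (3.7).

The falling momentum $P=Lw$, used at zero gravity in [1, Theorem 11.1], satisfies
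$$
\dot P=L-\tfrac14v^2-(\tfrac34-\beta)w^2\le L-\tfrac12s^2 .
$$
Thus $N^2\le3(L+\frac12s^2)\le6L-3\dot P$, which proves (3.8).

Finally,
$$
d\Pi=\big[1-u-(\tfrac12-\alpha)v^2-(\tfrac12-\beta)w^2\big]dt+\sigma v^2dW .
$$
Both $\frac12-\alpha$ and $\frac12-\beta$ are at least $a$. The positive process $\Pi-aP$ therefore has drift at most
$$
1+U-a\big(L+\tfrac14(v^2+w^2)\big)\le1+U-\tfrac a3N^2 .
$$
Stop at $t\wedge\zeta_k$, take expectations and let $k\to\infty$. ∎

### 3.1 Reading the coordinate mechanically

The factor $h$ in (3.1) removes the singularity of the rising-leg equation. The power $L^{3\beta}$ makes a loss of height outweigh the floor's pull when the pickup is nearly stopped. The exponential term handles states in which both legs are slow, since gravity then accelerates the falling leg and this term decreases. As a result, $Z$ drifts downward whenever the controller suppresses the noise by slowing the pickup.

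## 4 A speed feedback within the tension margin

For a target height $r\ge1$, put $\rho=r/(1+r)$ and $\vartheta=\theta(r)=1-\rho+\beta\rho$. Consider the feedback
$$
\tau=\vartheta\,(2v^2-v_r^2),\qquad u=\tau-(1-\alpha)v^2.\tag{4.1}
$$
It measures only the pickup speed. Since $r\le v_r^2\le4r$,
$$
|v/v_r-1|\le\tfrac14\quad\Longrightarrow\quad\tau>0,\qquad|u|\le3v_r^2\le12r.\tag{4.2}
$$

In this section, measure height in units of $r$, speeds in units of $v_r$, and time in units of $r/v_r$. The closed loop becomes
$$
dx=F(x)\,dt+\varepsilon\,(0,v^2/h,0)^\top dW,\qquad \varepsilon^2=\sigma^2v_r/r,
$$
where
$$
F=\Big(q,\ \ \frac{s^2-(1-\vartheta)h-\vartheta(2v^2-1)}h,\ \ 1-\vartheta-\rho\,\frac{s^2-\beta w^2}{1-\rho+\rho h}\Big).
$$
This field vanishes at $\mathbf 1=(1,1,1)$. Near that point it is jointly smooth in $x$ and $(\rho,\beta)\in[\frac12,1]\times[0,\frac12]$. Its damping disappears as $\vartheta\downarrow0$, and we need a neighbourhood of stability that does not shrink in this limit.

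**Proposition 4.1 (Uniform local stability).** *There is an absolute radius $\delta_0\in(0,\frac14]$ with the following property. For each $(\rho,\beta)$ in this rectangle with $\vartheta>0$, some smooth function $V$ on $B=\{|x-\mathbf 1|\le\delta_0\}$ satisfies*
$$
V(\mathbf 1)=0,\qquad V\ge c|x-\mathbf 1|^2,\qquad|\nabla^2V|\le C,\qquad\nabla V\cdot F\le-c\,\vartheta V.\tag{4.3}
$$

*Proof.* Note that $\max\{\beta,1-\rho\}\le\vartheta\le3/4$. The Jacobian at $\mathbf 1$ is
$$
J=\begin{pmatrix}0&\frac12&-\frac12\\-(1-\vartheta)&1-4\vartheta&1\\(1-\vartheta)\rho&-\rho&-(1-2\beta)\rho\end{pmatrix}.
$$
Its characteristic polynomial $z^3+a_2z^2+a_1z+a_0$ has
$$
\begin{aligned}
a_2&=3\vartheta-\beta\rho>2\vartheta-\beta>0,\\
a_1&=\tfrac12(1-\vartheta)(1+\rho)+\rho\,[2\beta+4\vartheta(1-2\beta)]\ge(1-\vartheta)\rho,\\
a_0&=(1-\vartheta)\rho\,(2\vartheta-\beta)>0 .
\end{aligned}
$$
Thus $a_2a_1>a_0$, and $J$ is Hurwitz by the Routh–Hurwitz criterion. For any fixed $\vartheta_0>0$, the parameters with $\vartheta\ge\vartheta_0$ form a compact set. On it, the quadratic form defined by $J^\top S+SJ=-I$ satisfies (4.3) on a common ball with common constants.

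It remains to treat small $\vartheta$. Let $F^0$ be the field at $(\rho,\beta)=(1,0)$. Its flow is $\dot h=q$, $\dot s=0$, $\dot q=s^2/h-1$, which conserves
$$
V^0=\tfrac12(s-1)^2+\tfrac12q^2+h-s^2-s^2\log(h/s^2).
$$
In the coordinates $y=(s-1,\ q,\ h-1-2(s-1))$,
$$
V^0=\tfrac12|y|^2+O(|y|^3),\qquad F^0=Ry+O(|y|^2),\qquad Ry=(0,-y_3,y_2).
$$
Write $F=F^0+\vartheta F^1$. Since $\max\{\beta,1-\rho\}\le\vartheta$, the field $F^1$ is bounded in $C^2$ uniformly in the parameters. Hence $F^1=Ay+O(|y|^2)$ with $|A|\le C$.

The direction $y=(1,0,0)$ corresponds to the displacement $(2,1,1)$ in $x$. Therefore
$$
\vartheta A_{11}=\tfrac12(0,1,1)\,J\,(2,1,1)^\top=-\vartheta-\rho(\vartheta-\beta),
$$
$$
\vartheta(A_{22}+A_{33})=\operatorname{tr}J-\vartheta A_{11}=-(2-\rho)\vartheta .
$$
The average of $\mathcal A(y)=y\cdot Ay$ over the rotation $e^{tR}$ is consequently
$$
\overline{\mathcal A}(y)=A_{11}y_1^2+\tfrac12(A_{22}+A_{33})(y_2^2+y_3^2)\le-\tfrac12|y|^2 .
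$$

Define the quadratic form
$$
Q(y)=\frac1{2\pi}\int_0^{2\pi}t\,\mathcal A(e^{tR}y)\,dt .
$$
Integration by parts gives $\nabla Q\cdot Ry=\mathcal A-\overline{\mathcal A}$. Put $V=V^0-\vartheta Q$. Since $\nabla V^0\cdot F^0$ vanishes identically,
$$
\nabla V\cdot F=\vartheta\big[\overline{\mathcal A}(y)+O(|y|^3)+O(\vartheta|y|^2)\big].
$$
This proves (4.3) when $|y|$ and $\vartheta$ are below absolute thresholds. Take $\vartheta_0$ to be the latter threshold. ∎

**Proposition 4.2 (Exit estimate).** *Let a smooth field $F$, a function $V$ and a number $\vartheta\in(0,1]$ satisfy (4.3) on $B$. Suppose that*
$$
dx=(F(x)+e_t)\,dt+\varepsilon_t(0,v^2/h,0)^\top dW,
$$
*where $\varepsilon_t>0$ is deterministic and $C^1$. Assume that, while $x\in B$,*
$$
|e_t|\le\varepsilon_t^2,\qquad\frac d{dt}\log\varepsilon_t^{-2}\le\varepsilon_t^2.\tag{4.4}
$$
*There are $\kappa,\delta>0$, depending only on $\delta_0$ and the constants in (4.3), such that $\{V\le\delta\}$ lies in the interior of $B$ and the following holds. With $\lambda_t=\kappa\vartheta/\varepsilon_t^2$, the drift of $e^{\lambda_tV(x_t)}$ is at most $\vartheta$ while $V\le\delta$.*

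*If $\varepsilon$ is constant and $x_0=\mathbf 1$, the first time $\zeta$ at which $V=\delta$ satisfies*
$$
\mathbb E\zeta\ge\frac{\kappa\delta}{\varepsilon^2}\exp\Big(\frac{\kappa\delta\vartheta}{2\varepsilon^2}\Big).\tag{4.5}
$$

*Proof.* We may assume $c\le1$ in (4.3), and we take $\delta=c\delta_0^2/2$. Those bounds imply $|\nabla V|^2\le CV$. Itô's formula and (4.4) bound the drift by
$$
\lambda e^{\lambda V}\big[-c\vartheta V+C_1\varepsilon^2(1+\lambda V)\big]
$$
for a suitable $C_1$. With $\kappa=c/(2C_1)$, this equals $\frac c2\vartheta\,e^{\lambda V}(1-\lambda V)\le\vartheta$.

In the constant case, optional stopping gives $e^{\lambda\delta}\,\mathbb P(\zeta<\infty)\le1+\vartheta\,\mathbb E\zeta$. Hence $\mathbb E\zeta\ge(e^{\lambda\delta}-1)/\vartheta$, and $e^z-1\ge ze^{z/2}$ gives (4.5). ∎

## 5 Survival and the growth it requires

**Theorem 5.1 (Certain failure without the floor's pull).** *Let $\beta=0$. There is $K=K(x_0,\sigma)$ such that every tensile run from $x_0$ satisfies*
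$$
\mathbb P(\zeta>t)\le Kt^{-1/2}\qquad(t>0).
$$
*No bound on the force or the height is assumed.*

*Proof.* Here $m=\hat v^2/2$ and $\Psi'(Z)\ge e^{-2400/\sigma^2}$. By (3.7), there is $c_\sigma>0$ such that $\langle M\rangle_t\ge c_\sigma t$ whenever $20\sqrt{L_0}\le t<\zeta$.

By the Dambis–Dubins–Schwarz theorem [16, Chapter V], the stopped martingale $M_{\cdot\wedge\zeta_k}$ is a Brownian motion run on the clock of its quadratic variation, possibly on an enlarged space. On $\{\zeta_k>t\}$, Corollary 3.2 forces this Brownian motion to stay at or above $-Z_0$ for a duration $c_\sigma t$. By the reflection principle, that has probability at most $Z_0/\sqrt{c_\sigma t}$. Let $k\to\infty$, and enlarge $K$ to cover $t<20\sqrt{L_0}$. ∎

**Theorem 5.2 (Unavoidable risk and growth).** *Let $\beta>0$. Every tensile run has the following properties.*

*(a) Its failure probability satisfies*
$$
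\mathbb P(\zeta<\infty)\ge\exp\big(-2400(1+\beta N_0)/\sigma^2\big).
$$

*(b) Almost surely on $\{\zeta=\infty\}$,*
$$
\liminf_{t\to\infty}\frac1{t(\log t)^2}\int_0^th\ \ge\ c\,\frac{\sigma^4}{\beta^2}.
$$

*(c) If $\mathbb P(\zeta=\infty)>0$ and $u_t\ge-U(t)$ for a deterministic nondecreasing function $U\ge0$, then*
$$
\liminf_{t\to\infty}\frac{U(t)}{(\log t)^2}\ge c_\alpha\frac{\sigma^4}{\beta^2}.
$$

*Proof.* (a) On $\{\zeta=\infty\}$, supermartingale convergence shows that $Z_t$ has a limit in $[0,\infty]$. Since $\theta\ge\beta$, a finite limit would make the integral in (3.6) diverge. Thus $Z_t\to\infty$ almost surely on this event, and
$$
\Psi(\infty)\,\mathbb P(\zeta=\infty)\le\Psi(Z_0).
$$
The function $f$ is concave with $f(0)=0$, hence subadditive. Therefore
$$
\Psi(\infty)-\Psi(Z_0)=\int_0^\infty e^{-f(Z_0+z)/\sigma^2}dz\ge e^{-f(Z_0)/\sigma^2}\Psi(\infty).
$$
Combining the two inequalities with (3.5) proves (a).

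(b) By (3.5) and (3.6), the integral $I=\int_0^\zeta e^{-2400\beta N/\sigma^2}dt$ is almost surely finite. On $\{\zeta=\infty\}$, Jensen's inequality gives
$$
\frac1t\int_0^tN\ge\frac{\sigma^2}{2400\beta}\log\frac tI .
$$
By Cauchy–Schwarz,
$$
\liminf_{t\to\infty}\frac1{t(\log t)^2}\int_0^tN^2\ge\Big(\frac{\sigma^2}{2400\beta}\Big)^2.\tag{5.1}
$$
Now apply (3.8).

(c) Apply (3.9) with $U=U(t)$ and divide by $t(\log t)^2$. By Fatou's lemma and (5.1), the left side has lower limit at least $(\sigma^2/(2400\beta))^2\,\mathbb P(\zeta=\infty)$. On the right, $\mathbb E(t\wedge\zeta)/t\to\mathbb P(\zeta=\infty)$. Cancel this positive probability. ∎

**Theorem 5.3 (A surviving fountain of minimal order).** *Let $\beta>0$. From every $x_0\in\mathcal D_+$ there is a tensile run with $\mathbb P(\zeta=\infty)>0$ such that*
$$
h_t+|u_t|\le C\,\frac{\sigma^4}{\beta^2}(\log t)^2
$$
*for all $t<\zeta$ beyond a deterministic time. If $x_0$ is the steady state at a height $r_0$ that is sufficiently large in terms of $\sigma$ and $\beta$, the run can be chosen with*
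$$
\mathbb P(\zeta<\infty)\le2\exp\big(-c\beta\sqrt{r_0}/\sigma^2\big).
$$

*Proof.* Take $V$ from Proposition 4.1 for the parameters $(1,\beta)$, where $\vartheta=\beta$. Take the absolute constants $\kappa,\delta$ from Proposition 4.2. Apply (4.1) with the moving target
$$
r(t)=K^2\log^2(t+t_0),\qquad K=\frac{4\sigma^2}{\kappa\delta\beta},
$$
where $t_0$ is large.

Scale the state by the current values of $r$ and $v_r$, and use the clock $d\tilde t=(v_r/r)\,dt$. With $\mu=\dot r/v_r$, the changing scales add $-\mu\,(h,\rho v/2,\rho w/2)$ to the drift. They also give
$$
\frac d{d\tilde t}\log\varepsilon^{-2}=\mu(1-\rho/2).
$$
The fields at $(\rho,\beta)$ and $(1,\beta)$ differ by $O(1-\rho)$ on $B$. Since
$$
\frac\mu{\varepsilon^2}\le\frac{\dot r}{\sigma^2},\qquad\frac{1-\rho}{\varepsilon^2}\le\frac1{\sigma^2\sqrt r},
$$
both ratios tend to zero, uniformly in $t\ge0$, as $t_0\to\infty$. Thus (4.4) holds, relative to the field at $(1,\beta)$, for all sufficiently large $t_0$.

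Stop the run when $V$, evaluated at the scaled state, reaches $\delta$. Until then the coefficients are smooth and the solution exists. By (4.2), the run is tensile, with $h\le\frac54r(t)$ and $|u|\le12r(t)$. The choice of $K$ gives
$$
\lambda_t\delta=\frac{\kappa\delta\beta r}{\sigma^2v_r}\ge2\log(t+t_0).
$$
Hence $Y_t=(t+t_0)^{-2}e^{\lambda_tV}$ is at least $1$ at the stopping time. In the original time, the drift of $e^{\lambda V}$ is at most $\beta v_r/r\le1$. The drift of $Y$ is therefore at most $(t+t_0)^{-2}$. Optional stopping yields
$$
\mathbb P(\zeta<\infty)\le Y_0+\frac1{t_0}\le\frac2{t_0}\tag{5.2}
$$
whenever $\lambda_0V<\log t_0$ initially. This condition defines an open neighbourhood $\mathcal O$ of the steady state at $r_0=r(0)$. Since $t_0=e^{\sqrt{r_0}/K}$, the assertions for a tall steady start follow.

For a general $x_0$, choose $t_0>2$ large enough that also $r_0>h_0$. We construct a smooth path from $x_0$ to $\mathcal O$ by prescribing $q$, solving
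$$
\dot h=q,\qquad L\dot w=L-(1-\beta)w^2-2qw-q^2,\tag{5.3}
$$
and setting $v=w+2q$.

1. Move $q$ monotonically to zero, so quickly that $h$ and $w$ hardly change. Then $v$ stays near the interval between $v_0$ and $w_0$.
2. Raise $h$ to $r_0$ with $0\le q\le\frac12$. The speeds stay positive because $\dot w>0$ at $w=0$.
3. Hold $q=0$. Then $w\to v_{r_0}$, so the path lies in $\mathcal O$ at some time $T$.

The support theorem [17] applies to diffusions with smooth compactly supported coefficients. It gives positive probability to every uniform neighbourhood, on $[0,T]$, of a path obtained by replacing the noise in the Stratonovich equation with a smooth function. Since $\sigma v^2/h\ne0$, our path has this form for (2.1) with $u=0$, after the coefficients are cut off away from the path.

Use $u=0$, which is tensile, until time $T$, and stop if the state leaves a thin tube around the path. The run reaches $\mathcal O$ with positive probability. Then start the growing target and apply (5.2). ∎

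### 5.1 What the growth law says

In physical units, the critical height is of order $g\sigma^4\beta^{-2}(\log t)^2$. The pot's push does not appear, because the input can absorb $\alpha$ into $\tau$. The drop $H$ does not appear either, because its contribution to $\theta$ vanishes as the fountain grows. Only the floor supplies a tension margin that persists at large heights.

Theorems 5.2(a) and 5.3 also match each other. From a sufficiently tall steady fountain of height $r$, the infimum of the failure probability is $\exp(-\Theta(\beta\sqrt{r/g}/\sigma^2))$, with absolute implied constants.

## 6 Lifetime under a force limit

For $U\ge0$, consider tensile runs with $|u|\le U$ that start from a steady state with $|u_r|\le U$. Let $\mathcal T(U)$ be the supremum of $\mathbb E\zeta$ over these runs.

**Theorem 6.1 (Best mean lifetime).** *Put $N_U=\sqrt{6(1+U)/a}$. From any initial state, every tensile run with $u\ge-U$ satisfies*
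$$
\mathbb E\zeta\le\Pi_0+240\,Z_0N_U^2\exp\big(2400(1+\beta N_U)/\sigma^2\big).\tag{6.1}
$$
*If $0<\sigma\le1$, then for all $U\ge0$,*
$$
c_\alpha e^{c_\alpha\Lambda}\le\mathcal T(U)\le C_\alpha e^{C_\alpha\Lambda},\qquad\Lambda=\frac{1+\beta\sqrt U}{\sigma^2}+\log(1+U).\tag{6.2}
$$

*Proof.* Fix $t$ and put $T=\mathbb E(t\wedge\zeta)$. Suppose $T\ge\Pi_0$. By (3.9), the mean of $N$ under the normalized occupation measure up to $t\wedge\zeta$ is at most $N_U$. The function
$$
\varphi(N)=N^{-2}e^{-2400(1+\beta N)/\sigma^2}
$$
is convex and decreasing. Since $\theta\ge1/L\ge N^{-2}$, it bounds the integrand of (3.6) from below. Jensen's inequality gives $T\varphi(N_U)\le240Z_0$. Letting $t\to\infty$ proves (6.1).

At a steady state with $|u_r|\le U$, equation (2.2) gives $v_r^2\le2(1+U)$, so $N_0\le3\sqrt{1+U}$. Also $Z_0\le N_0^4$ and $\Pi_0\le2N_0^3$. The upper bound in (6.2) follows.

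For the lower bound, first use $u=0$ at the natural height $r=\alpha/(1-\alpha-\beta)$. In the scaled time, the characteristic coefficients computed in [1, Theorem 4.1] satisfy
$$
a_2=1-\rho,\qquad a_0=\alpha^2(1-\rho),\qquad a_2a_1-a_0=\tfrac52\alpha(1-\rho)(1+\rho-2\alpha),
$$
with $\rho=\alpha/(1-\beta)$. These are positive on the closed interval $0\le\beta\le\frac12-\alpha$. By compactness, a quadratic form satisfies (4.3) for the uncontrolled field, with $\vartheta$ replaced by $1$ and with radius and constants depending only on $\alpha$. The scales $r$ and $v_r$ are likewise bounded above and below in terms of $\alpha$. Thus (4.5) gives
$$
\mathcal T(U)\ge c_\alpha e^{c_\alpha/\sigma^2}.\tag{6.3}
$$
This suffices for $U\le12$, where $\Lambda\le C/\sigma^2$.

For $U\ge12$, apply (4.1) with $r=U/12$. By (4.2), the run is tensile and respects the force limit until $V=\delta$. Returning (4.5) to the original time and using $\vartheta\ge\beta$ gives
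$$
\mathcal T(U)\ge c\,U\exp\big(c\beta\sqrt U/\sigma^2\big).
$$
The geometric mean of this estimate and (6.3) completes the proof. ∎

### 6.1 What a stronger actuator buys

Bound (6.1) applies to the controllers of [1], filtered or unfiltered, when they are stopped at the first violation of the domain, mean-tension or actuator condition. The all-time guarantee for bounded uncertainty therefore has no white-noise counterpart from any initial state, for any choice of gains or reference.

For $U\le gH/\beta^2$, control improves the small-noise lifetime exponent of the natural fountain by at most a factor depending on $\alpha$. Beyond that level, the exponent grows like $\beta\sqrt U$. When $\beta=0$ and the noise is fixed, extra force yields only a polynomial gain.

## 7 Scope and next developments

The results concern the reduced vertical model with unlimited supply, Itô noise and the mean-tension condition of Definition 2.2. They leave the bounded-disturbance theorems of [1] untouched, and they do not address transverse motion. The constants have not been optimized and are too conservative for numerical predictions about an apparatus.

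Two quantitative questions remain open. One is the exact constant in the growth law. The other is whether the exponent $1/2$ in Theorem 5.1 can be improved, since a controller must spend some crown speed to damp oscillations of the apex.

## Appendix A. A counterexample delimiting the bounds

The tension condition cannot be dropped from Theorems 5.1 and 5.2(a), (b). The following example uses a reciprocal barrier in the sense of [9, 10].

Start at any steady state, and put $z=q+h-r$. Its noise coefficient is $\Sigma=\sigma v^2/(2h)$, and the input enters its drift as $-u/(2h)$. For a small $\eta>0$ and $k=\pi/(2\eta)$, choose $u$ so that
$$
dz=-k\Sigma^2\tan(kz)\,dt+\Sigma\,dW .
$$
While $|z|<\eta$, the equation $\dot h=z-(h-r)$ gives $|h-r|\le\eta$ and $|q|\le2\eta$. For small $\eta$, the falling-speed equation in (5.3) then points inward at $w=v_r/2$ and at $w=2v_r$. The state remains in a compact subset of $\mathcal D_+$, so $\Sigma$ is bounded.

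By Itô's formula, the drift of $\sec(kz)$ is $\frac12k^2\Sigma^2\sec(kz)$. Hence $e^{-Kt}\sec(kz)$ is a nonnegative local supermartingale for some constant $K$, and $|z|$ never reaches $\eta$. The fountain survives almost surely at bounded height, even for $\beta=0$. Near $z=-\eta$, however, this feedback makes $\tau$ negative and so requires the chain to carry compression.

## References

1. L. Tomov, Boundary actuation of a naturally stable chain fountain: mechanics, physically admissible tracking, stochastic limits and zero-gravity circulation, arXiv preprint, November 2026.
2. J. S. Biggins, Growth and shape of a chain fountain, *EPL* 106 (2014), 44001; arXiv:1401.5810.
3. E. Hamm and J.-C. Géminard, The weight of a falling chain, revisited, *Am. J. Phys.* 78 (2010), 828.
4. A. Grewal, P. Johnson and A. Ruina, A chain that speeds up, rather than slows, due to collisions, *Am. J. Phys.* 79 (2011), 723.
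5. E. G. Flekkøy, M. Moura and K. J. Måløy, Dynamics of the fluctuating flying chain, *Front. Phys.* 7 (2019), 187.
6. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.
7. W. H. Fleming, Exit probabilities and optimal stochastic control, *Appl. Math. Optim.* 4 (1978), 329–346.
8. S. M. Meerkov and T. Runolfsson, Residence time control, *IEEE Trans. Automat. Control* 33 (1988), 323–332.
9. A. Clark, Control barrier functions for stochastic systems, *Automatica* 130 (2021), 109688.
10. O. So, A. Clark and C. Fan, Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold, arXiv:2312.02430. This contains the corrected proof for reciprocal barriers.
11. A. Cetinkaya and M. Kishida, Instabilizability conditions for continuous-time stochastic systems under control input constraints, arXiv:2107.09882.
12. V. C. Pestien and W. D. Sudderth, Continuous-time red and black: how to control a diffusion to a goal, *Math. Oper. Res.* 10 (1985), 599–611.
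13. H. J. Kushner, *Stochastic Stability and Control*, Academic Press, 1967.
14. M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*, Springer, 2009.
15. B. Hajek, Cooling schedules for optimal annealing, *Math. Oper. Res.* 13 (1988), 311–329.
16. D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, 1999.
17. D. W. Stroock and S. R. S. Varadhan, On the support of diffusion processes with applications to the strong maximum principle, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* III (1972), 333–359.
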